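# The Limits of Controlling Worldviews

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how likely a biased sender is to convert an agent to a false model in which she is impartial. We use the baseline model of Ba, Dmitriev, Hang, and Papazyan (2025), with a finite prior, and drop its restriction to stationary disclosure. Let $p^*$ be the prior probability of the true success rate of the sender's arm, $p(G)$ the total prior probability of the favorable rates she can imitate, and $\alpha$ the agent's switching threshold. Ba et al. guarantee conversion when a single such rate has prior probability above $\alpha p^*$. We show that $p(G)>\alpha p^*$ is enough. We also show that no sharing rule converts an agent who starts from the correct model with probability above $\min\{1,\ \alpha p(G)/p^*,\ 1/(\alpha p^*)\}$. This bound is the sender's exact value when $\alpha=1$. For every $\alpha$, it is her limiting value as the disclosure rate expected of an impartial sender vanishes. When that rate is small, conversion can be guaranteed whenever $p^*/p(G)<\alpha<1/p^*$, so a more stubborn agent can be easier to mislead. If the prior is instead atomless and gives positive mass to imitable rates above that of the other arm, conversion can be guaranteed for every $\alpha$.

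Keywords: misspecified learning, model switching, verifiable information, Bayes factor, dynamic persuasion.

## 1 Introduction

An advocacy group that publishes only some of its studies has two things to manage: what the published record says about its cause, and what the record says about the group. It need not manage them in the same way every year. It can wait, run studies in private, and adapt its later releases to its earlier ones. To know how vulnerable its audience is, one has to consider all such policies.

How far can a sender who is free to use them mislead a suspicious agent? We study this question in the baseline model of Ba, Dmitriev, Hang, and Papazyan (2025), henceforth BDHP. An agent chooses between two arms. He learns about the inferior arm, whose success rate is $\theta$, only from a sender who wants him to choose it. He compares a correct model, in which she censors, with a false one, in which she receives evidence at a lower rate $\hat\gamma$ and shares all of it. He switches when the Bayes factor passes a threshold $\alpha\ge1$. We call him *converted* if he ends up with the false model and the inferior arm.

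BDHP consider stationary strategies, each of which imitates one false success rate $\nu$. Their main result guarantees conversion when some imitable $\nu$ makes the arm look best and has prior probability $p(\nu)>\alpha p(\theta)$. We strengthen it in three ways. The first two concern finite priors.

First, the sender can draw on the plausibility of all favorable states at once. Let $G$ be the set of those she can imitate. For every $\hat\gamma$, a lottery over stationary strategies guarantees conversion when $p(G)>\alpha p(\theta)$. A sum thus replaces a maximum. No rule does better if conversion is to be forced by the limiting Bayes factor, as it is in BDHP (Propositions 1 and 2).

Second, the sender can turn the agent's reluctance to switch against him. She needs strong evidence only once, to trigger the switch. Afterwards she need only avoid strong evidence to the contrary. Our main result, Proposition 3, shows that an agent who starts with the correct model is converted with probability at most
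$$\min\left\{1,\ \frac{\alpha\,p(G)}{p(\theta)},\ \frac{1}{\alpha\,p(\theta)}\right\},$$
and that an explicit rule comes within $O(\hat\gamma\log(1/\hat\gamma))$ of this bound as $\hat\gamma\to0$. For small $\hat\gamma$, this identifies the thresholds at which conversion can be guaranteed, apart from one endpoint. The same proposition gives the limiting value for a sender who cares only about the agent's arm. If her rule may depend on her arm's success rate, both formulas are exact at fixed $\hat\gamma$ under conditions given in Proposition 4.

Third, the agent's protection rests on the prior mass of the true state. If that mass is zero, and imitable rates above that of the other arm have positive mass, conversion can be guaranteed for every $\alpha$ (Proposition 5).

**Related Literature** The model, the stationary strategies, and the observation that the Bayes factor converges to a ratio of priors are due to BDHP. Our comparisons are with their February 2025 version. Zhao (2026), who studies a different way of inducing model rejection, cites a 2026 version that we have not seen. The switching rule and its martingale analysis come from Ba (2026). Ko (2025) applies the rule to a sender who uses a stationary experiment and wants the correct model to survive.

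Imitating an honest type is a standard idea in the study of reputation (Fudenberg and Levine, 1992). Senders imitate the evidence of a different state in Gao (2022) and Cheng and Hsiaw (2023). Bird and Frug (2026) study how mediated hard evidence distorts long-run learning. Pei (2020) is close in method: under interdependent values, imitating a mixed commitment type need not secure its payoff, and he uses martingale arguments to control likelihood ratios along the path.

Two of our upper bounds adapt known arguments. The term $1/(\alpha p(\theta))$ comes from Ville's (1939) inequality. The bound on persuasion under the correct model is the obedience constraint of Kamenica and Gentzkow (2011), evaluated under the sender's own belief as in Alonso and Câmara (2016). Our contribution is to find the constraints that bind and to construct rules that meet them.

## 2 Model

### 2.1 Preliminaries

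**Objective environment** There are two Bernoulli arms, $a_1$ and $a_2$, with outcomes independent across arms and periods $t=1,2,\dots$. Their success rates are drawn independently from a prior $p$. Except in Section 3.4, $p$ has finite support $\mathcal M\subset(0,1)$. The realized rates satisfy $\mu_1^*>\mu_2^*$. We write $\theta=\mu_2^*$ and $\Delta=\mu_1^*-\theta$.

**Signals** Agent sees the outcome of $a_1$ in every period, whichever arm he picks. Sender independently sees the outcome of $a_2$ with probability $\gamma\in(0,1]$. She can conceal it but cannot alter it. Her report is a success, a failure, or silence: $y_t\in\{s,f,\varnothing\}$. The public history $h_t$ lists the outcomes of $a_1$ and the reports through period $t$.

**Sharing rules** Knowing $(\mu_1^*,\theta)$, Sender commits to a *rule*. A rule gives the probability of sharing the current observation as a function of the earlier public history, all her own observations so far, and private random draws. A *stationary strategy* shares successes and failures with fixed probabilities $(d_s,d_f)$.

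**Subjective models** Model $m_b$ knows $\gamma$ and the rule. Model $m_{ub}$ holds that Sender observes with probability $\hat\gamma\in(0,\gamma)$ and shares everything. Both use the prior $p$.

Let $P_\mu$ and $Q_\mu$ be the laws of the public history under $m_b$ and $m_{ub}$ when the rates are $(\mu_1^*,\mu)$. The true law is $P=P_\theta$. Set
$$B=\sum_\mu p(\mu)P_\mu,\qquad Q=\sum_\nu p(\nu)Q_\nu,\qquad Q_X=\frac1{p(X)}\sum_{\nu\in X}p(\nu)Q_\nu\quad(\emptyset\ne X\subseteq\mathcal M).$$
In either model, the likelihood at $(\mu_1,\mu_2)$ is the Bernoulli likelihood of the outcomes of $a_1$ times a factor free of $\mu_1$. The models therefore share a posterior on $\mu_1$. Their posteriors on $\mu_2$ are proportional to $p(\mu)P_\mu(h_t)$ and $p(\mu)Q_\mu(h_t)$, and their Bayes factor (BDHP's conditional likelihood ratio) is
$$\Lambda_t=B(h_t)/Q(h_t).$$

**Model switching** Agent starts with $m_b$. In period $t+1$ he holds $m_{ub}$ if $\Lambda_t<1/\alpha$, holds $m_b$ if $\Lambda_t>\alpha$, and otherwise keeps his model. He picks the arm with the higher posterior mean under the model he holds, using a fixed deterministic rule for ties.

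**Outcomes** Write $\Lambda_\infty=\limsup_t\Lambda_t$. We distinguish three nested events.

- *Adoption*, $\mathcal A$: Agent picks $a_2$ in all sufficiently late periods.
- *Conversion*, $\mathcal C$: he holds $m_{ub}$ and picks $a_2$ in all sufficiently late periods.
- *Decisive conversion*, $\mathcal D$: he is converted and $\Lambda_\infty<1/\alpha$.

The values $V_A\ge V_C\ge V_D$ are the suprema of their $P$-probabilities over all rules. A rule *guarantees* an event if it gives the event probability one. We also write $\mathcal E$ for the event that $m_{ub}$ recommends $a_2$ in all sufficiently late periods, whether or not Agent holds that model.

### 2.2 Discussion of the Model

**Rules.** As in BDHP, $m_b$ evaluates one and the same rule at every candidate pair of success rates, and Agent infers nothing from Sender's choice of rule. A rule can respond to the success rates only through data. Section 3.3 relaxes this for $\mu_2$.

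**Initial model.** BDHP's formal model draws the initial worldview at random. Our conclusions about guarantees are the same under that convention. The impossibility results carry over because $m_b$ is drawn with positive probability. The constructions carry over because, on the paths where we claim success, $\Lambda_t$ leaves $[1/\alpha,\alpha]$, after which the initial model is irrelevant.

**Small $\hat\gamma$.** This is the case in which Sender sees much more evidence than an impartial source is thought to have. BDHP observe that lowering $\hat\gamma$ enlarges the set of states she can imitate, and that she effectively picks $\hat\gamma$ when Agent must learn it. We treat $\hat\gamma$ as a parameter.

## 3 Analysis

We begin with the stationary benchmark.

**Definition 1.** A rate $\nu\in(0,1)$ is *feasible* if $\hat\gamma\nu\le\gamma\theta$ and $\hat\gamma(1-\nu)\le\gamma(1-\theta)$. In that case $\sigma_\nu$ is the stationary strategy
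$$d_s=\frac{\hat\gamma\nu}{\gamma\theta},\qquad d_f=\frac{\hat\gamma(1-\nu)}{\gamma(1-\theta)}.$$

Under $\sigma_\nu$ the true law is $Q_\nu$. For feasible $\nu\in\mathcal M$ above $\mu_1^*$, BDHP show that $\Lambda_t\to p(\theta)/p(\nu)$ almost surely (their Proposition 1). Conversion is therefore guaranteed, and decisive, if $p(\nu)>\alpha p(\theta)$ (their Proposition 2(iv)).

An exact value must also account for the state $\nu=\mu_1^*$, at which Agent becomes indifferent in the limit. Let $\mathrm{KL}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Let $\mu^-$ and $\mu^+$ be the nearest points of $\mathcal M$ below and above $\mu_1^*$, and put $\kappa^\pm=\mathrm{KL}(\mu_1^*,\mu^\pm)$. If $\mu^+$ does not exist, put $\kappa^+=\infty$.

**Definition 2.** A state $\nu\in\mathcal M$ is *favorable* if $\nu>\mu_1^*$, or if $\nu=\mu_1^*$ and $\kappa^+<\kappa^-$. We write $H$ for the set of favorable states and $G\subseteq H$ for those that are also feasible.

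Lemma 1 in the appendix shows that the favorable states are exactly those whose data lead $m_{ub}$ to settle on $a_2$. All proofs are in the appendix.

### 3.1 Decisive Conversion

The *proportional lottery* privately draws $\nu\in G$ with probability $p(\nu)/p(G)$ and then follows $\sigma_\nu$ forever.

**Proposition 1.** *Fix any $\hat\gamma\in(0,\gamma)$.*

*(i) Under every rule, $\Lambda_t$ converges $P$-almost surely to a limit in $(0,\infty]$, and*
$$\mathbb E_P\left[\frac{\mathbf 1_{\mathcal E}}{\Lambda_\infty}\right]\le\frac{p(G)}{p(\theta)}.$$

*(ii) If $G\neq\emptyset$, the proportional lottery attains this bound. Almost surely, $\mathcal E$ occurs and $\Lambda_t\to p(\theta)/p(G)$.*

Part (i) is a budget: it limits the total credibility that Sender can give the false model on paths where that model helps her.

To understand part (ii), note that Agent eventually learns which $\nu$ is being imitated. Model $m_{ub}$ had assigned this outcome probability $p(\nu)$. Model $m_b$ had assigned it only $p(\theta)p(\nu)/p(G)$, because it could not foresee the draw. By being unpredictable, Sender worsens the fit of the correct model.

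**Remark 1.** The hidden draw is not essential. The conclusions of part (ii) also hold if, at each history $h$, Sender uses the sharing probabilities of $\sigma_{e(h)}$, where $e(h)$ is the $m_{ub}$-posterior mean of $\mu_2$ conditional on $G$. Model $m_b$ then knows her sharing probabilities in every period.

**Proposition 2.** *For every $\hat\gamma\in(0,\gamma)$ and $\alpha\ge1$,*
$$V_D=\min\left\{1,\frac{p(G)}{\alpha\,p(\theta)}\right\}.$$
*Decisive conversion can be guaranteed if and only if $p(G)>\alpha p(\theta)$, and the proportional lottery then guarantees it. If $\alpha=1$, then $V_C=V_D$.*

**Example 1.** Suppose $p$ is **uniform** on $\{0.1,0.2,\dots,0.9\}$, with $\theta=0.4$, $\mu_1^*=0.5$, $\gamma=1$ and $\hat\gamma=0.5$. BDHP's condition fails for every $\alpha$, as it does under any uniform prior. Here $G=\{0.6,0.7,0.8\}$, so the proportional lottery guarantees conversion for every $\alpha<3$.

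### 3.2 Exploiting Sticky Switching

When $\alpha>1$, conversion need not be decisive. It is enough for $\Lambda_t$ to fall below $1/\alpha$ once and stay at most $\alpha$ thereafter. Adoption can even occur under $m_b$, since Sender can stop disclosing while Agent's belief favors her arm. The following two numbers measure these possibilities:
$$U=\min\left\{\frac{\alpha\,p(G)}{p(\theta)},\ \frac1{\alpha\,p(\theta)}\right\},\qquad S=\frac{\sum_{\mu>\mu_1^*}p(\mu)(\mu-\mu_1^*)}{p(\theta)\,\Delta}.$$

**Proposition 3.** *Fix $p$, $\mu_1^*$, $\theta$, $\gamma$ and $\alpha\ge1$.*

*(i) For every $\hat\gamma\in(0,\gamma)$,*
$$V_C\le\min\{1,U\},\qquad V_A\le\min\{1,U+S\}.$$

*(ii) There are constants $\bar\gamma>0$ and $L<\infty$, depending on the fixed parameters, such that for every $\hat\gamma<\bar\gamma$ we have $G=H$, and a single rule achieves*
$$P(\mathcal C)\ge\min\{1,U\}-L\hat\gamma\log(1/\hat\gamma),\qquad P(\mathcal A)\ge\min\{1,U+S\}-L\hat\gamma\log(1/\hat\gamma).$$
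*This rule guarantees conversion if $U>1$ and guarantees adoption if $U+S>1$.*

The rule is simplest when $U>1$. Sender first stays silent and estimates $\mu_2$ from her own observations. She is committed to speak soon afterwards unless the estimate is $\theta$. Continued silence thus has probability about $p(\theta)$ under $m_b$. Under $m_{ub}$, a short silence is almost certain. The Bayes factor falls to about $p(\theta)<1/\alpha$, and Agent switches before he has seen any evidence on $a_2$.

Sender must then keep him from switching back. She chooses her sharing probabilities so that the *forecast made by $m_b$* coincides with $Q_G$. This prevents the Bayes factor from growing by more than a factor $1/p(G)$ on any path. Finally, her estimate may be wrong. She makes errors so rare that $m_b$, once it has learned $\theta$, finds the resulting histories much less likely than $m_{ub}$ does. Agent is converted on those paths too.

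**Corollary 1.** *Suppose $H\ne\emptyset$. If*
$$\frac{p(\theta)}{p(H)}<\alpha<\frac1{p(\theta)},$$
*conversion can be guaranteed for all sufficiently small $\hat\gamma$. If $\alpha<p(\theta)/p(H)$ or $\alpha\ge1/p(\theta)$, it cannot be guaranteed for any $\hat\gamma$.*

In Example 1, a small enough $\hat\gamma$ therefore permits a guarantee at any $\alpha<9$, and no $\hat\gamma$ permits one at $\alpha\ge9$.

BDHP's guarantee becomes harder to obtain as $\alpha$ grows. With general rules, the limit of $V_C$ as $\hat\gamma\to0$ weakly *increases* in $\alpha$ up to $\alpha=p(H)^{-1/2}$, and only then declines.

**Example 2.** Let $\mathcal M=\{0.2,0.4,0.5,0.6\}$ with probabilities $(0.30,0.28,0.27,0.15)$. Let $\theta=0.2$, $\mu_1^*=0.5$, $\gamma=1$ and $\hat\gamma\le1/3$. The prior is **single-peaked** with its mode at the truth, so BDHP's condition fails for every $\alpha$. Here $G=H=\{0.6\}$. For an agent with $\alpha=1$, Proposition 2 gives $V_C=1/2$. An agent with $2<\alpha<10/3$ can be converted with certainty once $\hat\gamma$ is small.

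**Remark 2.** The error term in Proposition 3(ii) cannot in general be improved by more than the logarithm. Let $\bar\mu$ be the prior mean. If $G=H\ne\emptyset$ and $\alpha^2p(H)=1$, then
$$V_C\le U-\hat\gamma\,\frac{\alpha}{p(\theta)}\sum_{\nu\in H}p(\nu)(\nu-\bar\mu).$$
The sum is positive, so this leaves a gap of order $\hat\gamma$ whenever $U\le1$.

### 3.3 Environment: State-Contingent Rules

Sender knows $\mu_2$, so one may also let her commit to a separate rule for each of its values, with $m_b$ knowing the whole family. She then has no need to wait for an estimate. Let
$$g_s=\frac{\sum_{\nu\in G}p(\nu)\nu}{\bar\mu},\qquad g_f=\frac{\sum_{\nu\in G}p(\nu)(1-\nu)}{1-\bar\mu}$$
be the $m_{ub}$-posterior probabilities of $G$ after a single disclosed success or failure.

**Proposition 4.** *Allow rules to depend on $\mu_2$, and fix any $\hat\gamma\in(0,\gamma)$. The bounds in Proposition 3(i) remain valid. Both hold with equality if either*

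*(a) $\alpha^2\max\{g_s,g_f\}<1$, or*

*(b) $\alpha^2\min\{g_s,g_f\}\ge1$ and the prior mean $\bar\mu$ is feasible.*

Since $\theta\notin G$, condition (a) always holds for $\alpha$ close to one.

### 3.4 Environment: General Priors

Refining the grid of success rates can shrink $p(\theta)$ without shrinking $p(G)$. Our last result covers the limiting case.

**Proposition 5.** *Let $p$ be any Borel probability on $(0,1)$ whose support contains $\theta$ and $\mu_1^*$. Let $G^\circ$ be the set of feasible rates above $\mu_1^*$, and suppose $p(G^\circ)>0$. If Sender draws $\nu$ from $p(\cdot\mid G^\circ)$ and follows $\sigma_\nu$, then almost surely $\mathcal E$ occurs and*
$$\Lambda_t\to\frac{p(\{\theta\})}{p(G^\circ)}.$$
*In particular, if $p$ has no atom at $\theta$, this one rule guarantees decisive conversion for every $\alpha\ge1$.*

Under a prior with a positive density, Sender therefore needs only an interval of feasible rates above $\mu_1^*$. The density on that interval may be far lower than at the truth.

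## 4 Concluding Remarks

With a finite prior, two constraints limit conversion. Sender must make the correct model look bad once, and she must keep the false model acceptable forever. Stickier switching tightens the first constraint and loosens the second. As $\hat\gamma\to0$, these are the only constraints that matter.

Several questions remain open. For fixed $\hat\gamma$, $\alpha>1$ and $0<p(G)<\alpha p(\theta)$, we have only bounds on $V_C$, except where Proposition 4 applies. Corollary 1 does not decide whether a guarantee exists at $\alpha=p(\theta)/p(H)$. We also do not treat BDHP's second environment, in which Agent observes the arm he picks.

## A Proofs

### A.1 Preliminaries

Let $n_s(t)$ and $n_f(t)$ count the successes and failures disclosed through period $t$. We repeatedly use $P\le B/p(\theta)$.

Every finite history has positive $Q$-probability, so $\Lambda_t$ is the density of $B$ with respect to $Q$ on histories of length $t$. The standard decomposition theorem for such densities (Durrett, 2019, Theorem 4.3.5) states that for every event $Y$,
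$$B(Y)=\int_Y\Lambda_\infty\,dQ+B(Y\cap\{\Lambda_\infty=\infty\}).\tag{1}$$
As a nonnegative $Q$-martingale, $\Lambda_t$ converges $Q$-almost surely to a finite limit. By (1), that limit is the density of the absolutely continuous part of $B$.

The rules we construct ignore the outcomes of $a_1$. Those outcomes are then independent of the reports and cancel from $\Lambda_t$. In the constructions, $h$ therefore denotes a history of reports only.

Let $R_{\mu,\nu}$ be the law generated by $\sigma_\nu$ when $\mu_2=\mu$. Its reports are i.i.d., and $R_{\theta,\nu}=Q_\nu$. Its disclosure probability per period is
$$\gamma\mu d_s+\gamma(1-\mu)d_f=\hat\gamma\left[1+\frac{(\mu-\theta)(\nu-\theta)}{\theta(1-\theta)}\right].\tag{2}$$
For $\nu>\theta$, this equals $\hat\gamma$ only if $\mu=\theta$.

**Lemma 1.** *For $\nu\in\mathcal M$, $Q_\nu(\mathcal E)=1$ if $\nu\in H$, and $Q_\nu(\mathcal E)=0$ otherwise.*

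*Proof.* All statements hold $Q_\nu$-almost surely. Let $r_t(\mu)$ be the $m_{ub}$-posterior odds of $\mu_2=\mu$ against $\mu_2=\nu$. By the strong law of large numbers,
$$r_t(\mu)=\exp\{-t\hat\gamma\,\mathrm{KL}(\nu,\mu)+o(t)\}.$$
So the posterior mean of $\mu_2$ tends to $\nu$. The function $\mathrm{KL}(\mu_1^*,\cdot)$ increases strictly away from $\mu_1^*$ on each side. The same calculation for $a_1$ thus puts the posterior mean of $\mu_1$ within $e^{-t\kappa+o(t)}$ of $\mu_1^*$, where $\kappa=\min\{\kappa^-,\kappa^+\}\in(0,\infty)$. This settles every $\nu\ne\mu_1^*$.

For $\nu=\mu_1^*$, the posterior mean of $\mu_2$ minus $\mu_1^*$ is
$$(\mu^+-\mu_1^*)\,r_t(\mu^+)(1+o(1))-(\mu_1^*-\mu^-)\,r_t(\mu^-)(1+o(1)),\tag{3}$$
where the first term is absent if $\mu^+$ does not exist.

If $\kappa^+\ne\kappa^-$, expression (3) eventually has the sign of $\kappa^--\kappa^+$, and its magnitude is $e^{-t\hat\gamma\kappa+o(t)}$. Since $\hat\gamma<1$, it dominates the error on $a_1$ and determines the recommended arm.

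If $\kappa^+=\kappa^-$, then $\log(r_t(\mu^+)/r_t(\mu^-))$ is a random walk with bounded, nondegenerate, mean-zero steps. It tends to $-\infty$ along a subsequence. Along that subsequence, (3) is negative with magnitude $e^{-t\hat\gamma\kappa+o(t)}$. Hence $a_1$ is recommended infinitely often. ∎

**Lemma 2.** *Consider a rule that ignores $a_1$, and a report history $h$ with $P(h)>0$. Suppose that after $h$, independently of the past, Sender draws each $\nu\in G$ with probability $\ell(\nu)$ and follows $\sigma_\nu$ forever. With the remaining probability she stays silent forever. Conditional on $h$ and on drawing $\nu$, almost surely $\mathcal E$ occurs and*
$$\Lambda_t\to\frac{p(\theta)P(h)\,\ell(\nu)}{p(\nu)Q_\nu(h)}.$$

*Proof.* The conditional law is $Q_\nu(\cdot\mid h)$, so $\mathcal E$ occurs by Lemma 1. Once the continuation $h'$ contains a disclosure,
$$\Lambda_t=\frac{\sum_{\mu\in\mathcal M}\sum_{\nu'\in G}p(\mu)P_\mu(h)\,\ell(\nu')\,R_{\mu,\nu'}(h')}{\sum_{\nu'\in\mathcal M}p(\nu')Q_{\nu'}(h)\,Q_{\nu'}(h')}.$$
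Divide the numerator and denominator by $Q_\nu(h')$. By the strong law, the likelihood ratio of any other i.i.d. law against $Q_\nu$ tends to zero $Q_\nu$-almost surely. By (2), $R_{\mu,\nu'}=Q_\nu$ only if $(\mu,\nu')=(\theta,\nu)$. One term survives in each sum, which gives the limit. ∎

### A.2 Proof of Proposition 1

*Proof.* (i) Under $B$, the process $1/\Lambda_t$ is a nonnegative supermartingale, so it has a finite limit. Since $P\le B/p(\theta)$, $\Lambda_t$ converges $P$-almost surely in $(0,\infty]$.

Define
$$F=\{\limsup n_s(t)/t\le\gamma\theta\}\cap\{\limsup n_f(t)/t\le\gamma(1-\theta)\}.$$
Sender discloses only what she observes, so $P(F)=1$. Also, $Q_\nu(F)$ is one for feasible $\nu$ and zero otherwise. For any event $Y$, let $Z=\mathcal E\cap F\cap Y\cap\{0<\Lambda_\infty<\infty\}$. By (1) and Lemma 1,
$$\mathbb E_P\left[\frac{\mathbf 1_{\mathcal E\cap Y}}{\Lambda_\infty}\right]\le\frac1{p(\theta)}\int_Z\frac{dB}{\Lambda_\infty}=\frac{Q(Z)}{p(\theta)}\le\frac1{p(\theta)}\sum_{\nu\in G}p(\nu)Q_\nu(Y).\tag{4}$$
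Taking $Y$ to be the whole space proves (i).

(ii) Apply Lemma 2 with $h$ empty and $\ell(\nu)=p(\nu)/p(G)$. ∎

### A.3 Proof of Proposition 2

*Proof.* On $\mathcal D$, the event $\mathcal E$ occurs and $1/\Lambda_\infty>\alpha$. If $P(\mathcal D)>0$, Proposition 1(i) therefore gives $\alpha P(\mathcal D)<p(G)/p(\theta)$. This proves the upper bound and the necessity of $p(G)>\alpha p(\theta)$ for a guarantee.

For the converse, suppose $G\ne\emptyset$ and take $w\in(0,1]$ with $w<p(G)/(\alpha p(\theta))$. Apply Lemma 2 with $h$ empty and $\ell(\nu)=wp(\nu)/p(G)$. With probability $w$, the event $\mathcal E$ occurs and $\Lambda_t\to wp(\theta)/p(G)<1/\alpha$. Hence $P(\mathcal D)\ge w$. If $p(G)>\alpha p(\theta)$, we may take $w=1$.

Finally, $\mathcal C\subseteq\mathcal E\cap\{\Lambda_\infty\le\alpha\}$. By Proposition 1(i), every rule satisfies
$$P(\mathcal C)\le\alpha\,p(G)/p(\theta).\tag{5}$$
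At $\alpha=1$ this gives $V_C=V_D$. ∎

### A.4 Proof of Proposition 3

*Proof of (i).* Conversion requires that $\tau=\inf\{t:\Lambda_t<1/\alpha\}$ be finite. Each history $h$ at which $\tau$ is reached satisfies $p(\theta)P(h)\le B(h)<Q(h)/\alpha$. These histories define disjoint events, so
$$P(\mathcal C)\le P(\tau<\infty)<\frac1{\alpha\,p(\theta)}.\tag{6}$$
Together, (5) and (6) give $P(\mathcal C)\le U$.

The $m_b$-posterior mean of $\mu_2$ is a bounded $B$-martingale. It converges to the conditional expectation $e_\infty$ of $\mu_2$ given the infinite history. Let $Y=\{e_\infty\ge\mu_1^*\}$. On $\mathcal A\setminus\mathcal C$, Agent picks $a_2$ under $m_b$ infinitely often, while his mean for $\mu_1$ tends to $\mu_1^*$. Thus $P(\mathcal A\setminus\mathcal C)\le P(Y)$. Moreover,
$$0\le\int_Y(e_\infty-\mu_1^*)\,dB=\sum_\mu p(\mu)(\mu-\mu_1^*)P_\mu(Y)\le p(\theta)\Delta\,\bigl(S-P(Y)\bigr).$$
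So $P(Y)\le S$, and $P(\mathcal A)\le U+S$. ∎

*Proof of (ii).* If $\mu_1^*=\max\mathcal M$, then $G=H=\emptyset$ and $U=S=0$, and there is nothing to prove. Assume otherwise.

**Step 1: Parameters.** Let $c=\min_{\mu\in\mathcal M}\min\{\mu,1-\mu\}$ and $\lambda=\gamma c$. Take $\hat\gamma\le\lambda$. Every state is then feasible, so $G=H$, and $U$ and $S$ are positive and independent of $\hat\gamma$.

Let $\delta$ be the smallest distance between points of $\mathcal M$. Let $T$ and $K$ be the least positive integers with
$$2e^{-T\gamma^2\delta^2/2}\le\hat\gamma^2,\qquad(1-\lambda)^K\le\hat\gamma.$$
Put $n=T+K$ and
$$\eta=\hat\gamma\left(nU+\frac2{p(\theta)}+\frac1{\lambda\,p(\theta)\Delta}\right).$$
Then $n=O(\log(1/\hat\gamma))$ and $\eta=O(\hat\gamma\log(1/\hat\gamma))$. Take $\hat\gamma$ small enough that $\eta<\min\{U,S\}$, and set
$$w=\min\{1,U-\eta\},\qquad v=\min\{1-w,\ S-\eta\}.$$
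Note that $w+v=\min\{1,U+S-2\eta\}$. Fix a state $\nu^\circ\in H$.

**Step 2: The rule.** Sender is silent for $T$ periods. She divides the number of successes she has seen by $\gamma T$ and rounds to a nearest point $\tilde\mu\in\mathcal M$. In state $\mu$ that number is binomial with parameters $(T,\gamma\mu)$. By Hoeffding's inequality, $\tilde\mu\ne\mu$ with probability at most $\hat\gamma^2$.

She then privately takes a label.

- If $\tilde\mu=\theta$, the label is $\varnothing$, $s$ or $f$ with probabilities $w$, $v$ and $1-w-v$.
- If $\tilde\mu>\mu_1^*$, the label is $s$.
- Otherwise the label is $f$.

The label governs periods $T+1,\dots,n$, up to and including her first disclosure. With label $\varnothing$ she shares nothing. With label $s$ she shares only successes, each with probability $c/\tilde\mu$. With label $f$ she shares only failures, each with probability $c/(1-\tilde\mu)$. If $\tilde\mu$ is correct, labels $s$ and $f$ thus produce a disclosure with probability exactly $\lambda$ per period.

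Her later behavior depends only on the reports.

- *Quiet branch.* If there is no disclosure through period $n$, she uses (7) below.
- *Pooling branch.* If $v>0$ and the first disclosure is a success by period $n$, she is silent forever after it.
- *Residual branch.* After any other first disclosure by period $n$, she follows $\sigma_{\nu^\circ}$ forever.

At a history $h$ of length at least $n$ in the quiet branch, define
$$e_b(h)=\frac{\sum_\mu p(\mu)P_\mu(h)\,\mu}{B(h)},\qquad e_H(h)=\frac{\sum_{\nu\in H}p(\nu)Q_\nu(h)\,\nu}{\sum_{\nu\in H}p(\nu)Q_\nu(h)}.$$
Her sharing probabilities in the next period are
$$d_s(h)=\frac{\hat\gamma\,e_H(h)}{\gamma\,e_b(h)},\qquad d_f(h)=\frac{\hat\gamma\,(1-e_H(h))}{\gamma\,(1-e_b(h))}.\tag{7}$$
This is a valid recursion, because $P_\mu(h)$ depends only on the rule at shorter histories. Both numbers lie in $(0,1]$, because $e_b(h)\in[c,1-c]$ and $\hat\gamma\le\gamma c$.

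**Step 3: The quiet branch leads to conversion.** Silence through period $n$ requires a wrong estimate, or a correct estimate and label $\varnothing$, or a correct estimate and $K$ missed chances to disclose. Hence
$$P_\mu(\varnothing^n)\le\hat\gamma^2+w\mathbf 1\{\mu=\theta\}+\hat\gamma.$$
By the choice of $w$ and $\eta$,
$$B(\varnothing^n)\le p(\theta)(U-\eta)+2\hat\gamma<p(\theta)U(1-n\hat\gamma)\le p(\theta)U(1-\hat\gamma)^n.$$
Since $Q(\varnothing^n)=(1-\hat\gamma)^n$, on this branch
$$\Lambda_n<p(\theta)U=\min\{\alpha p(H),\,1/\alpha\}.\tag{8}$$
So Agent holds $m_{ub}$ in period $n+1$.

Sender's current observation is independent of the past given $\mu$, and (7) depends only on $h$. The $B$-probability of a disclosed success after $h$ is therefore $\gamma e_b(h)d_s(h)=\hat\gamma e_H(h)$. That of a disclosed failure is $\hat\gamma(1-e_H(h))$. These are the conditional probabilities under $Q_H$. Since $Q_H(\varnothing^n)=Q(\varnothing^n)$, it follows that $B=\Lambda_nQ_H$ as measures on the quiet branch.

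Using $Q\ge p(H)Q_H$ and (8), we obtain at every later history $h$ in the branch
$$\Lambda_t=\Lambda_n\frac{Q_H(h)}{Q(h)}\le\frac{\Lambda_n}{p(H)}<\alpha.$$
Agent never switches back. Moreover $P\le\Lambda_nQ_H/p(\theta)$ on the branch, and $Q_H(\mathcal E)=1$ by Lemma 1. Conversion thus occurs almost surely on this branch, whose $P$-probability is at least $w(1-\hat\gamma^2)$.

**Step 4: The pooling branch leads to adoption.** Suppose $v>0$. Let $h$ end with a first disclosure, a success, in period $T+k$, where $1\le k\le K$. Put $\pi_\mu=1$ for $\mu>\mu_1^*$, $\pi_\theta=v$, and $\pi_\mu=0$ otherwise. Conditioning on whether the estimate is correct gives
$$\left|P_\mu(h)-\pi_\mu\lambda(1-\lambda)^{k-1}\right|\le\hat\gamma^2.$$
By the minimality of $K$, $(1-\lambda)^{k-1}>\hat\gamma$. Since $S-v\ge\eta$,
$$\sum_\mu p(\mu)(\mu-\mu_1^*)P_\mu(h)\ \ge\ \lambda(1-\lambda)^{k-1}p(\theta)\Delta(S-v)-\hat\gamma^2\ \ge\ \lambda\hat\gamma\,p(\theta)\Delta\,\eta-\hat\gamma^2\ >\ 0.$$
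So the $m_b$-posterior mean of $\mu_2$ at $h$ exceeds $\mu_1^*$.

From then on Sender is silent in every state. This mean stays fixed, and $\Lambda_t$ is multiplied by $1/(1-\hat\gamma)$ each period. Agent eventually holds $m_b$. His mean for $\mu_1$ tends to $\mu_1^*$, so he eventually always picks $a_2$.

**Step 5: The probability bounds.** In state $\theta$, the residual branch requires a wrong estimate, or a correct estimate and label $f$. Its $P$-probability is at most $\hat\gamma^2+1-w-v$. By Steps 3 and 4,
$$P(\mathcal C)\ge w-\hat\gamma^2\ge\min\{1,U\}-\eta-\hat\gamma^2,$$
$$P(\mathcal A)\ge w+v-\hat\gamma^2\ge\min\{1,U+S\}-2\eta-\hat\gamma^2.$$
These are the claimed inequalities.

**Step 6: The guarantees.** Suppose $U+S>1$. Then $w+v=1$ for small $\hat\gamma$. Let $h$ be a history with $P(h)>0$ that ends with the disclosure opening a residual branch. We have $P(h)\le\hat\gamma^2$ and $Q_{\nu^\circ}(h)\ge(1-\hat\gamma)^n\hat\gamma c$. By Lemma 2, almost surely after $h$, the event $\mathcal E$ occurs and
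$$\Lambda_\infty=\frac{p(\theta)P(h)}{p(\nu^\circ)Q_{\nu^\circ}(h)}\le\frac{\hat\gamma}{p(\nu^\circ)\,c\,(1-\hat\gamma)^n}.$$
Because $n\hat\gamma\to0$, this is below $1/\alpha$ for all small $\hat\gamma$, uniformly in $h$. The residual branch then leads to conversion. All three branches lead to adoption, so $P(\mathcal A)=1$.

If $U>1$, then $w=1$ and $v=0$ for small $\hat\gamma$. There is no pooling branch, so $P(\mathcal C)=1$. ∎

### A.5 Proofs of Corollary 1 and Remark 2

*Proof of Corollary 1.* When $G=H$, the displayed condition says that $U>1$, so Proposition 3(ii) applies. If $\alpha<p(\theta)/p(H)$, then (5) and $G\subseteq H$ give $P(\mathcal C)<1$. If $\alpha\ge1/p(\theta)$, the strict inequality (6) gives $P(\mathcal C)<1$. ∎

*Proof of Remark 2.* Let $Y=\{y_1=f\}$. By (4),
$$p(\theta)P(\mathcal C\cap Y)\le\alpha\hat\gamma\sum_{\nu\in H}p(\nu)(1-\nu).$$
Since $\Lambda_0=1$, we have $\tau\ge1$. The argument for (6) can therefore be restricted to histories outside $Y$. Using $1/\alpha=\alpha p(H)$, it gives
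$$p(\theta)P(\mathcal C\setminus Y)\le\frac{1-Q(Y)}\alpha=\frac1\alpha-\alpha\hat\gamma\,p(H)(1-\bar\mu).$$
Adding the two inequalities gives the bound, since $U=1/(\alpha p(\theta))$. The sum in the remark is positive because $H$ is a nonempty proper subset of $\mathcal M$ whose elements exceed all the others. ∎

### A.6 Proof of Proposition 4

*Proof.* The proofs of (4), (5) and Proposition 3(i) use no relation between the laws $P_\mu$ for different $\mu$. They apply unchanged.

For the lower bounds, fix a positive integer $N$ and numbers $w,v\ge0$ with $w+v\le1$. Require $w<U$ unless $w=0$, and $v<S$ unless $v=0$. Call Sender *late* if she is silent through period $N$ and shares everything afterwards. Her rule is as follows.

- In states above $\mu_1^*$ she is silent forever.
- In state $\theta$ she is *active* with probability $w$, silent forever with probability $v$, and otherwise late.
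- In all other states she is late.

Suppose $w>0$. A history $h$ whose first disclosure $y$ occurs by period $N$ can come only from an active Sender. Write $g(h)=p(G)Q_G(h)/Q(h)\le1$. Silence is uninformative under $m_{ub}$, so $g(h)=g_y$ at the first disclosure.

In case (a), an active Sender uses the proportional lottery. Then
$$\Lambda_t=\frac{w\,p(\theta)}{p(G)}\,g(h)<\alpha\,g(h).$$
This is below $\alpha g_y<1/\alpha$ at the first disclosure, and below $\alpha$ forever after.

In case (b), an active Sender uses $\sigma_{\bar\mu}$ until her first disclosure. The resulting history $h_0$ then has probability exactly $Q(h_0)$. She next draws $\nu\in G$ with probability proportional to $p(\nu)Q_\nu(h_0)$ and follows $\sigma_\nu$. She thus generates an extension $h$ of $h_0$ with probability $Q(h_0)Q_G(h)/Q_G(h_0)$, so
$$\Lambda_t=w\,p(\theta)\,\frac{g(h)}{g_y}<\frac{g(h)}{\alpha g_y}.$$
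This is below $1/\alpha$ at the first disclosure, and below $1/(\alpha g_y)\le\alpha$ forever after.

In both cases the law after the first disclosure is a conditional law of $Q_G$, so $\mathcal E$ occurs by Lemma 1. Hence conversion occurs almost surely on the paths with a disclosure by period $N$, which have probability $w(1-(1-\hat\gamma)^N)$.

Now suppose $v>0$. As $t\to\infty$, $P_\mu(\varnothing^t)$ tends to $1$ for $\mu>\mu_1^*$, to $v$ for $\mu=\theta$, and to $0$ otherwise. Along permanent silence, $\Lambda_t\to\infty$. Since $v<S$, the $m_b$-posterior mean of $\mu_2$ tends to a limit above $\mu_1^*$. Permanent silence therefore adds probability $v$ of adoption.

Letting $N\to\infty$, $w\to\min\{1,U\}$ and $w+v\to\min\{1,U+S\}$ completes the proof. ∎

### A.7 Proofs of Proposition 5 and Remark 1

*Proof of Proposition 5.* Define $B$, $Q$ and $Q_{G^\circ}$ with integrals in place of sums. The true law is $Q_{G^\circ}$, and
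$$B=p(\{\theta\})\,Q_{G^\circ}+\int_{\mu\ne\theta}\int R_{\mu,\nu}\;p(d\nu\mid G^\circ)\,p(d\mu).$$
Under $Q$, the frequency of disclosures tends to $\hat\gamma$. By (2), the second term is concentrated on paths where it tends to some other number. That term is therefore singular with respect to $Q$.

Let $\nu_\infty=\lim n_s(t)/(\hat\gamma t)$, which equals $\nu$ almost surely under $Q_\nu$. Then $Q_{G^\circ}$ has density $\mathbf 1\{\nu_\infty\in G^\circ\}/p(G^\circ)$ with respect to $Q$. By (1) and the uniqueness of the Lebesgue decomposition,
$$\Lambda_t\to\frac{p(\{\theta\})}{p(G^\circ)}\,\mathbf 1\{\nu_\infty\in G^\circ\}\qquad Q\text{-almost surely}.$$
The same holds under the true law, where the indicator equals one.

By martingale convergence, the $m_{ub}$-posterior mean of $\mu_2$ tends to $\nu_\infty$ almost surely under $Q$, and hence under the true law. There $\nu_\infty>\mu_1^*$. The posterior for a Bernoulli parameter is almost surely consistent at every point in the support of the prior (Freedman, 1963), so the posterior mean of $\mu_1$ tends to $\mu_1^*$. Hence $\mathcal E$ occurs almost surely. ∎

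*Proof of Remark 1.* The feasible rates form an interval, so $e(h)$ is feasible. In state $\theta$ the rule has the same conditional report probabilities as $Q_G$. Thus $P=Q_G$, and $\mathcal E$ occurs by Lemma 1.

Consider a state $\mu\ne\theta$. Since $e(h)-\theta\ge\Delta$, equation (2) shows that the conditional disclosure probability stays on one side of $\hat\gamma$, at a distance of at least $\hat\gamma\Delta|\mu-\theta|$. By the strong law for bounded martingale differences, the frequency of disclosures almost surely does not tend to $\hat\gamma$. So $P_\mu$ is singular with respect to $Q$, and the absolutely continuous part of $B$ is $p(\theta)Q_G$. The preceding argument gives $\Lambda_t\to p(\theta)/p(G)$. ∎
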